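# FAILURE OF COST-INDEPENDENT AVERAGING FOR LINEAR DISTRIBUTED OPTIMIZATION PROTOCOLS UNDER MARKOVIAN SWITCHING

Claude

*Autonomous unpublished manuscript*

On a fixed connected undirected graph, the proportional-integral and gradient tracking flows minimize every sum of strongly convex quadratic costs, whatever their gains. Averaging suggests that this property survives sufficiently fast switching. We prove that it does not. Consider any linear time-invariant protocol for identical, diffusively coupled agents which has the property on all fixed connected graphs and satisfies a nonsingularity condition. There is a nonreversible Markov chain on three connected undirected graphs, arbitrarily close to one another, such that at all but finitely many switching speeds the protocol fails to converge in mean on some problem of this kind. The problem depends on the speed. With two states per agent, the failure persists even if the gains are tuned to the network. Three states suffice when the algebraic connectivity of all graphs has a known positive lower bound. For the two flows named above we also obtain almost sure exponential divergence, for generic initial data and at every switching speed, on a star with four agents.

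*Keywords:* distributed convex optimization, averaging approach, Markovian switching, two-time-scale, gradient tracking, Lyapunov exponent

*Classification:* 93C15, 93E15, 90C25

## 1. INTRODUCTION

In distributed convex optimization, a group of agents minimizes a sum of private costs by exchanging information with neighbors. The links of a real network change with time, while most algorithms are designed for a fixed graph. Ni and Wang [11] proposed to close this gap by averaging. They describe the topology by a Markov chain $\sigma(t/\alpha)$ with a small parameter $\alpha$, and they approximate the switched dynamics by the same dynamics on the average graph. Their aim is to make fixed-topology designs available for switching networks. They treat a first order algorithm with a vanishing gain, and constrained problems are taken up in [12]. See also [18] for vanishing step-sizes on Markovian networks.

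The designs one would most like to transfer are those with constant gains, since they can converge exponentially. On undirected graphs they also need no knowledge of the costs. This is so for the flow of Wang and Elia [17], analyzed in [4], and for the proportional-integral (PI) flow of Kia, Cortés and Martínez [6, Theorems 6 and 8]. For switching graphs, the corresponding result [6, Proposition 4] chooses the gains from the smoothness and convexity constants. The same is true of gradient tracking [10] and of the framework in [14]. It is natural to ask whether this dependence disappears once the switching is fast enough.

Earlier negative results concern other questions. It is shown in [4] that the flow of [17] can fail on a fixed *directed* graph. In discrete time, Sundararajan, Van Scoy and Lessard prove that one state per agent is insufficient [13], and they bound the worst-case rate under time variation [14]. The poles and zeros required on fixed graphs are described in [13, 15].

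This paper answers the question in the negative for linear time-invariant protocols with identical, diffusively coupled agents. Call such a protocol *universal* on a network if it converges in mean for all strongly convex quadratic costs. The results are as follows.

1. A protocol of any order which is regular (Section 2.3) and universal on all fixed connected graphs loses universality on some Markovian network, for all but finitely many $\alpha$ (Theorem 3.6).
2. Suppose that the gains may be tuned to a positive lower bound on the algebraic connectivity of all graphs. Then the least order of a protocol that is universal under fast switching is three, whereas order two suffices on fixed graphs (Corollary 3.8).
3. For the PI and gradient tracking flows, one network with four agents admits, for every $\alpha>0$, quadratic costs on which generic trajectories diverge almost surely (Theorem 4.1).

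All graphs in these counterexamples are connected and undirected, and their weights vary arbitrarily little. The chains are nonreversible. The costs depend on $\alpha$ and may be badly conditioned.

The method introduces a further time scale through the costs. When the agents have narrow, nearly parallel valleys, the closed loop oscillates slowly and almost without damping. This oscillation sees the network through an effective matrix of integral gains. For fixed $\alpha$ that matrix need not be symmetric, because a relay agent transmits more from the neighbor it meets first to the neighbor it meets next than conversely. Any asymmetry destabilizes a sufficiently slow oscillation. Both effects have physical counterparts, in modulated circulators [3] and in flutter caused by circulatory forces [9]. The main step here is to show that convergence on fixed graphs *forces* the asymmetry.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

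### 2.1. Problem formulation

We consider
$$\text{minimize}\quad \sum_{i=1}^N f_i(x),\qquad x\in\mathbb R^n, \tag{1}$$
where each $f_i$ is a quadratic function with positive definite Hessian. The minimizer is $x^*$, and $X^*=\mathbf 1\otimes x^*$. For stacked estimates $x=(x_1,\dots,x_N)$, we write $\nabla F(x)$ for the vector of the gradients $\nabla f_i(x_i)$. Kronecker factors equal to the identity are usually omitted.

### 2.2. Network structure

A *network* consists of weighted undirected graphs on the $N$ agents, with Laplacians $L_1,\dots,L_S$, and a stationary irreducible Markov chain $\sigma$ on $\{1,\dots,S\}$. The generator is $Q=(q_{rs})$ and the invariant distribution is $\pi$. The graph at time $t$ has index $\sigma(t/\alpha)$, weights $a_{ij}(t)$ and Laplacian $L_\sigma$. A fixed graph is the case $S=1$. The second smallest eigenvalue of a Laplacian is its algebraic connectivity.

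### 2.3. Distributed optimization dynamics

A *protocol of order $m$* gives each agent a state $\xi_i\in(\mathbb R^n)^m$, starting at zero, with
$$
\begin{aligned}
\dot\xi_i&=A\xi_i+b_0u_i+\sum_j a_{ij}(t)\big[K(\xi_j-\xi_i)+b_1(u_j-u_i)\big],\\
x_i&=c^T\xi_i+Du_i,\qquad u_i=-\nabla f_i(x_i).
\end{aligned}\tag{2}
$$
Here $A,K\in\mathbb R^{m\times m}$, $b_0,b_1,c\in\mathbb R^m$ and $D\ge0$. The case $D>0$ describes proximal protocols. This class is modeled on the discrete-time class in [13].

The protocol is *universal* on a network, at a given $\alpha$, if $\mathbb E|x_i(t)-x^*|\to0$ for all $i$, all $n$ and all problems (1). This requirement is weaker than mean square convergence.

The protocol is *regular* if $\det(\lambda K-A)$ is not identically zero in $\lambda$. Equivalently, for some link weight, two agents with constant costs have no equilibrium at which their states differ.

The main examples have the form
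$$\dot x=-\beta L_\sigma x+y,\qquad \dot v=-k_1L_\sigma x-k_2L_\sigma y,\qquad y=v-\nabla F(x), \tag{3}$$
with $v(0)=0$, $\beta>0$, $k_1,k_2\ge0$ and $k_1+k_2>0$. The PI flow is the case $k_2=0$, and gradient tracking is the case $k_1=0$. A step-size multiplying $\nabla F$ can be absorbed into the costs. These protocols have order two, and they are regular because $\det(\lambda K-A)=k_1\lambda+\beta k_2\lambda^2$.

### 2.4. Preliminary lemmas

The first lemma follows the argument of [6, Theorem 8].

**Lemma 2.1. (Fixed Graphs)** On a fixed connected graph, (3) gives $x(t)\to X^*$ for every problem (1) and every $x(0)$.

*Proof.* Put $M=k_1L+\beta k_2L^2$ and $w=v+k_2Lx-\nabla F(X^*)$. Then $\sum_iw_i=0$ and
$$\dot x=-(\beta+k_2)Lx+w-\nabla F(x)+\nabla F(X^*),\qquad \dot w=-Mx.$$
With $M^\dagger$ the pseudoinverse, the derivative of $|x-X^*|^2+w^TM^\dagger w$ is at most a negative multiple of $|x-X^*|^2$. Barbalat's lemma applies. □

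Next we recall the first-moment equations of a Markov jump linear system [2]. To a signal $x$ we associate the Laplace transform $\hat x(z)$ of the vector $(\mathbb E[x(t)1_{\{\sigma(t/\alpha)=s\}}])_s$. The constant signal $1$ has transform $\pi/z$. Put
$$Z=zI-Q^T/\alpha,\qquad \mathcal A=\operatorname{diag}_s(A-L_s\otimes K),\qquad \mathcal B=\operatorname{diag}_s(b_0-L_s\otimes b_1),$$
where $Z$ acts on the mode index.

**Lemma 2.2. (Mean Transfer Matrix)** In (2), $\hat x=G\hat u$, where $G(z)=D+c^T(Z-\mathcal A)^{-1}\mathcal B$.

*Proof.* By Dynkin's formula, the moments $m_s=\mathbb E[\xi1_{\{\sigma=s\}}]$ satisfy
$$\dot m_s=\mathcal A_sm_s+\mathcal B_s\mathbb E[u1_{\{\sigma=s\}}]+\alpha^{-1}\sum_rq_{rs}m_r .$$
Take Laplace transforms. □

The last lemma is used only in Section 4. Lyapunov exponents need not be continuous under convergence in probability [8], so averaging alone does not prove almost sure instability. We use subharmonicity in a complex parameter, an idea of Herman [5], together with harmonic measure as in [1].

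**Lemma 2.3. (Positive Exponent)** Let $\mu\notin\mathbb R$, $\operatorname{Re}\mu>0$ and $\zeta_0=2/\mu$. Let $\Delta\subset\{\operatorname{Re}(\mu\zeta)>0\}$ be a closed triangle with side $[1,2]$ and with $\zeta_0$ in its interior. For small $\varepsilon>0$, let $(\Psi_j^\varepsilon(\zeta))_{j\ge1}$ be a stationary sequence of random matrices, holomorphic near $\Delta$ and bounded on $\Delta$ by a constant independent of $\varepsilon$. Let $\Psi(\zeta)=\operatorname{diag}(e^{\mu\zeta},R(\zeta))$ with $\|R(\zeta)\|\le1$. Suppose that

- (i) $\Psi_1^\varepsilon(\zeta)\to\Psi(\zeta)$ in probability as $\varepsilon\to0$, for each $\zeta\in\Delta$;
- (ii) $\|\Psi_1^\varepsilon(\zeta_0)-\Psi(\zeta_0)\|\le1$ almost surely.

Then, for all small $\varepsilon$, the exponent
$$\Lambda_\varepsilon(\zeta)=\lim_{j\to\infty}j^{-1}\,\mathbb E\log\|\Psi_j^\varepsilon(\zeta)\cdots\Psi_1^\varepsilon(\zeta)\|$$
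is positive at some $\zeta\in[1,2]$.

*Proof.* Let $E_j=\|\Psi_j^\varepsilon(\zeta_0)-\Psi(\zeta_0)\|$. Split a vector as $(u,w)$, with $u$ its first coordinate. If $|w|\le|u|$, its image under $\Psi_j^\varepsilon(\zeta_0)$ satisfies
$$|u'|\ge(e^2-\sqrt2E_j)|u|,\qquad |w'|\le(1+\sqrt2)|u|\le|u'|.$$
Hence $\Lambda_\varepsilon(\zeta_0)\ge\mathbb E\log(e^2-\sqrt2E_1)$, which tends to $2$.

Submultiplicativity and (i) give $\limsup_{\varepsilon\to0}\Lambda_\varepsilon(\zeta)\le\operatorname{Re}(\mu\zeta)$ on $\Delta$. Let $\varpi$ be the harmonic measure of $\Delta$ at $\zeta_0$. The logarithm of the norm of a holomorphic matrix is subharmonic, so Fatou's lemma gives $\Lambda_\varepsilon(\zeta_0)\le\int\Lambda_\varepsilon\,d\varpi$. If $\Lambda_\varepsilon\le0$ on $[1,2]$ along a sequence $\varepsilon\to0$, a second use of Fatou's lemma gives
$$2\le\int_{\partial\Delta\setminus[1,2]}\operatorname{Re}(\mu\zeta)\,d\varpi<\int_{\partial\Delta}\operatorname{Re}(\mu\zeta)\,d\varpi=2,$$
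a contradiction. □

## 3. LIMITS OF THE AVERAGING APPROACH

We first fix a family of test networks and derive the structure which convergence imposes on a protocol. We then show that this structure makes the effective integral gain nonsymmetric, and that the asymmetry causes instability.

### 3.1. Conditions on network structure

The *ladder* with parameters $(a_1,a_2,\lambda)\in(0,\infty)^3$ has six agents $(i,\pm)$, $i=0,1,2$. For $i=1,2$, the agents $(0,\pm)$ and $(i,\pm)$ with equal signs are joined with weight $a_i$. For every $i$, the agents $(i,+)$ and $(i,-)$ are joined with weight $\lambda/2$.

Let $L^1,L^2$ be the $3\times3$ Laplacians of the edges $\{0,1\}$ and $\{0,2\}$. The Laplacian of the ladder acts as
$$L^+=a_1L^1+a_2L^2\qquad\text{and}\qquad L^-=L^++\lambda I$$
on vectors which are even and odd, respectively, under exchange of the signs. The corresponding matrices of Lemma 2.2 are denoted by $\mathcal A^\pm$ and $G^\pm$.

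We switch among three ladders with the generator
$$Q=\begin{pmatrix}-3&2&1\\1&-3&2\\2&1&-3\end{pmatrix}. \tag{4}$$
Here $\pi=\mathbf 1/3$. The eigenvalues of $-Q$ are $0,\nu,\bar\nu$, where $\nu=(9-\mathrm i\sqrt3)/2$. The number $\nu/\bar\nu+\bar\nu/\nu=13/7$ is not an algebraic integer, so $\nu/\bar\nu$ is not a root of unity. Thus
$$\nu^r\notin\mathbb R\qquad\text{for every integer } r\ge1. \tag{5}$$

**Assumption 3.1.** The protocol is universal on every fixed ladder in a nonempty open set $\mathcal U\subset(0,\infty)^3$. In addition, one of the following holds:

- (a) its order is at most two;
- (b) it is regular, and it is universal on every fixed connected graph with two agents.

### 3.2. Structure of a convergent protocol

Consider the largest subspace of $\ker c^T$ invariant under $A$ and $K$. Factoring it out does not change the estimates, does not raise the order, and preserves regularity. We assume from now on that this subspace is zero.

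The next lemma derives a graph-independent fixed-point condition, of the kind imposed in [14], from convergence of the estimates alone.

**Lemma 3.2.** Suppose that the protocol is universal, at some $\alpha$, on a network of three ladders with generator (4) whose parameters $\lambda_s$ are not all equal. Then there is $d\in\mathbb R^m$ with
$$b_0=Ad,\qquad b_1=Kd,\qquad D=c^Td. \tag{6}$$

*Proof.* Take $n=1$ and $f_{i,\pm}(x)=\frac12(x\mp1)^2$, so that $x^*=0$. By symmetry the states are $\pm\xi$, where
$$\dot\xi=(A-\lambda_\sigma K)\xi+(b_0-\lambda_\sigma b_1)(1-x),\qquad x=\frac{c^T\xi+D}{1+D}.$$
With $Y=(\xi,1)$, this is a linear system $\dot Y=M_\sigma Y$, $x=CY$. Let $\mathcal N$ be the largest subspace of $\ker C$ invariant under all $M_s$.

Let $\|Y\|_s$ be the expectation of $\int_0^1|x(t)|\,dt$ when the system starts from $Y$ in mode $s$. This is a seminorm. Every finite sequence of jumps, with durations in any open set, has positive probability. By continuity, $\|Y\|_s=0$ therefore implies
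$$Ce^{t_kM_{s_k}}\cdots e^{t_1M_{s_1}}Y=0$$
for all modes $s_j$ and all small $t_j\ge0$. Differentiation gives $Y\in\mathcal N$. Hence $\operatorname{dist}(Y,\mathcal N)\le C_1\|Y\|_s$ for a constant $C_1$, and the Markov property gives
$$\mathbb E\operatorname{dist}(Y(t),\mathcal N)\le C_1\int_t^{t+1}\mathbb E|x(t')|\,dt'\longrightarrow0.$$
Since the last coordinate of $Y(t)$ is $1$, the space $\mathcal N$ contains a vector $(-d,1)$. In particular $D=c^Td$.

The space $\{\xi:(\xi,0)\in\mathcal N\}$ lies in $\ker c^T$ and is invariant under every $A-\lambda_sK$. It is therefore invariant under $A$ and $K$, so it is zero. Applying $M_s$ to $(-d,1)$ now gives $b_0-\lambda_sb_1=(A-\lambda_sK)d$ for all $s$. This proves (6). □

In the remaining lemmas we suppose that Assumption 3.1 and (6) hold. Then $\mathcal B=\mathcal Ad$, and Lemma 2.2 becomes
$$G^\pm=W^\pm Z,\qquad W^\pm(z)=c^T(Z-\mathcal A^\pm)^{-1}d. \tag{7}$$
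Define the scalar rational functions
$$h(z,\lambda)=c^T(zI+\lambda K-A)^{-1}d,\qquad g_\lambda(z)=z\,h(z,\lambda).$$
On a fixed graph, $g_\lambda$ is the transfer function along an eigenvector of the Laplacian with eigenvalue $\lambda$.

### 3.3. Two time scale optimization dynamics

Identify $\mathbb R^4$ with $\mathbb C^2$. For $\varepsilon,\delta>0$ and $\gamma=(\gamma_1,\gamma_2)^T\in\mathbb C^2$, assign the strongly convex costs
$$
\begin{aligned}
f_{0,\pm}(p,q)&=\tfrac\delta2\big(|p|^2+|q|^2\big)-\operatorname{Re}p,\\
f_{i,\pm}(p,q)&=f_{0,\pm}(p,q)+\tfrac1{2\delta}\,|q\mp\varepsilon\gamma_ip|^2,\qquad i=1,2.
\end{aligned}\tag{8}
$$
By symmetry, the $p$-components of the estimates are even and the $q$-components are odd. A subscript $T$ denotes restriction to $i\in\{1,2\}$, and $\Gamma=\operatorname{diag}(\gamma_1,\gamma_2)$. On the positive side of the ladder,
$$\hat p=G^+\big(\varepsilon\Gamma^*\hat w-\delta\hat p+z^{-1}\mathbf 1\otimes\pi\big),\qquad \hat q=-G^-(\hat w+\delta\hat q),\qquad \delta\hat w=\hat q_T-\varepsilon\Gamma\hat p_T,$$
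where vectors indexed by $T$ are extended by zero at $i=0$. At $\delta=0$, elimination gives
$$\hat p_T=\Big(I+\varepsilon^2G_{TT}^+\Gamma^*(G_{TT}^-)^{-1}\Gamma\Big)^{-1}\frac{g_0(z)}{z}\,\mathbf 1\otimes\pi. \tag{9}$$

We shall use the following criterion.

**(P)** *If the inverses in (9) exist as rational matrices and (9) has a pole with $\operatorname{Re}z>0$, then the protocol is not universal.*

To see this, take a small circle around the pole on which the equations are nonsingular at $\delta=0$. Their solutions converge uniformly on this circle as $\delta\to0$. Under universality the means are bounded, so these solutions are holomorphic inside the circle for every $\delta>0$. By Cauchy's formula, their limit has no pole there.

The same construction applies to two agents joined by a fixed link of weight $\lambda/2$, with the costs $f_{1,\pm}$ and $\gamma_1=1$. In that case (9) reads
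$$\hat p=\frac{g_0(z)/z}{1+\varepsilon^2g_0(z)/g_\lambda(z)}. \tag{10}$$

**Lemma 3.3.** The protocol is regular, $g_0$ has a simple pole at $z=0$, and $h(\lambda):=h(0,\lambda)$ has a pole at $\lambda=0$. In particular, $h''\not\equiv0$.

*Proof.* On a fixed ladder in $\mathcal U$, give all agents the cost $\frac12(x-1)^2$. Then $z\hat x=g_0/(1+g_0)$ must tend to $1$ as $z\to0$. So $g_0$ has a pole at zero, and $h(z,0)$ has a pole of order at least two. The costs $\frac12(x\mp1)^2$ show in the same way that $g_\lambda(0)=0$ for an interval of values of $\lambda$.

*Case (a).* The double pole forces $m=2$, $\det(zI-A)=z^2$ and $c^T\operatorname{adj}(-A)d\ne0$. The pole of $g_0$ is thus simple. The numerator of $h(0,\lambda)$ is $c^T\operatorname{adj}(\lambda K-A)d$, which vanishes for at most one $\lambda$. If $\det(\lambda K-A)\equiv0$, then $h(\cdot,\lambda)$ has a pole at zero for every other $\lambda$, contradicting $g_\lambda(0)=0$. So the protocol is regular. At $\lambda=0$ the denominator of $h(\lambda)$ vanishes and the numerator does not.

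*Case (b).* For small $\lambda>0$, the matrix $\lambda K-A$ is invertible and $h(\cdot,\lambda)\not\equiv0$. The ratio
$$\chi_\lambda(z)=\frac{g_0(z)}{g_\lambda(z)}=\frac{h(z,0)}{h(z,\lambda)}$$
has a pole of order at least two at $z=0$.

In the open right half-plane, $\chi_\lambda$ omits $(-\infty,0]\cup\{\infty\}$. Otherwise, by the open mapping theorem, it would be negative at some point which is neither a zero nor a pole of $g_0$. A suitable $\varepsilon$ would make this point a pole of (10), contrary to (P).

Thus $\sqrt{\chi_\lambda}$ has positive real part in the half-plane and is positive on the positive axis. Harnack's inequality shows that $t^2\chi_\lambda(t)$ is nondecreasing for $t>0$. The pole of $\chi_\lambda$ therefore has order exactly two. It follows that $g_0(z)\sim\rho/z$ with $\rho\neq0$, that $h(\lambda)\ne0$, and that
$$0<\rho/h(\lambda)\le t^2\chi_\lambda(t).$$
For all but finitely many $t$, we have $\chi_\lambda(t)\to1$ as $\lambda\to0$. Since $t$ can be arbitrarily small, $|h(\lambda)|\to\infty$. □

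### 3.4. Averaging system for the slow oscillation

Let $\rho$ be the residue of $g_0$ at zero, and put $Z_0=-Q^T/\alpha$. The effective integral gain is the real $2\times2$ matrix
$$\Phi_{ij}=\mathbf 1^T\big[W^-_{TT}(0)^{-1}\big]_{ij}\,\pi,\qquad i,j\in\{1,2\},$$
where $[\,\cdot\,]_{ij}$ is a block acting on the mode index.

**Lemma 3.4.** For almost every triple of ladders, the following hold for all but finitely many $\alpha>0$.

- (G1) The number $\nu/\alpha$ is not an eigenvalue of $A$, and $Z_0-\mathcal A^+$ is invertible on vectors whose sum over the agent index is zero.
- (G2) The matrices $Z_0-\mathcal A^-$ and $W^-_{TT}(0)$ are invertible.
- (G3) $\Phi_{12}\ne\Phi_{21}$.

*Proof.* Each condition requires certain rational functions of $\alpha$ and the nine parameters to be nonzero. It suffices to verify each condition at one point. Zero weights are allowed for this purpose.

For (G1), take $a_1=a_2=a$ in all modes. The matrix splits into blocks $zI+\ell K-A$, with $z\in\{0,\nu/\alpha,\bar\nu/\alpha\}$ and $\ell\in\{a,3a\}$. By regularity, these are invertible for generic $a$ and small $\alpha$.

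For (G2) and (G3), use Lemma 3.3 to choose $\lambda$ such that $R_0=(\lambda K-A)^{-1}$ exists and $h(\lambda)h''(\lambda)\ne0$. Use this $\lambda$ in all modes. Let $a_i=\eta$ in mode $i$, and let $a_i=0$ in the other modes. With $E_i$ the coordinate projection onto mode $i$,
$$Z_0-\mathcal A^-=\mathcal R^{-1}+\eta\,(L^1\otimes E_1+L^2\otimes E_2)\otimes K,\qquad \mathcal R=(Z_0+\lambda K-A)^{-1}.$$
At $\eta=0$, the matrix $W^-_{TT}(0)$ is block diagonal with blocks $h(Z_0,\lambda)$. Hence (G2) holds for generic $\alpha$ and small $\eta$.

Now expand in $\eta$. Among products of at most two factors $L^1,L^2$, only $L^2L^1$ has a nonzero $(2,1)$ entry, and that entry is $1$. Therefore
$$W^-_{21}(0)=\eta^2\,c^T\mathcal R\,(E_2\otimes K)\,\mathcal R\,(E_1\otimes K)\,\mathcal R\,d+O(\eta^3).$$
Since $\mathbf 1^TZ_0=0$ and $Z_0\pi=0$, inversion gives
$$\Phi_{21}=-\frac{\eta^2}{3h(\lambda)^2}\,\psi(Z_0)_{21}+O(\eta^3),\qquad \psi(z)=c^TR_0K(zI+\lambda K-A)^{-1}KR_0d .$$
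The same formula holds with the indices $1$ and $2$ exchanged.

The function $\psi$ is strictly proper, and $\psi(0)=h''(\lambda)/2\neq0$. Hence $\psi(z)\sim Cz^{-r}$ at infinity, with $C\ne0$ real and $r\ge1$. By (5), $\psi(\nu/\alpha)$ is not real for small $\alpha$. The real $3\times3$ circulant matrix $\psi(Z_0)$ then has a nonreal eigenvalue, so $\psi(Z_0)_{12}\ne\psi(Z_0)_{21}$. This proves (G3) for small $\eta>0$. □

**Lemma 3.5.** If (G1)–(G3) hold, the protocol is not universal.

*Proof.* Let $\Pi=\pi\mathbf 1^T$, so that $zZ^{-1}\to\Pi$ as $z\to0$. On consensus vectors $G^+$ acts as $g_0(Z)$. On their orthogonal complement it is bounded near zero, by (G1). Together with (7) and (G2), this gives
$$zG^+_{TT}\to\frac\rho3\,\mathbf 1\mathbf 1^T\otimes\Pi,\qquad z(G^-_{TT})^{-1}\to(I\otimes\Pi)\,W^-_{TT}(0)^{-1}.$$

Put $z=\varepsilon\zeta$ and let $\varepsilon\to0$. The matrix added to $I$ in (9) tends to a matrix whose range is spanned by $\mathbf 1\otimes\pi$. Its eigenvalue on that vector is $\rho\,\gamma^*\Phi\gamma/(3\zeta^2)$. Consequently
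$$\varepsilon^2\hat p_T(\varepsilon\zeta)\longrightarrow\frac{\rho}{\zeta^2+\rho\,\gamma^*\Phi\gamma/3}\;\mathbf 1\otimes\pi, \tag{11}$$
locally uniformly away from zero and the two poles.

Choose $\gamma=(1,\mathrm i)^T$. Then $\operatorname{Im}(\gamma^*\Phi\gamma)=\Phi_{12}-\Phi_{21}\neq0$, so one pole of (11) has positive real part. Integration around it shows that (9) has a pole in the right half-plane for small $\varepsilon$. Apply (P). □

### 3.5. Results and concluding remarks

**Theorem 3.6.** Let a protocol (2) satisfy Assumption 3.1. For Lebesgue almost every triple of ladders in $\mathcal U$, switched by (4), and for all but finitely many $\alpha>0$, there is a problem (1) with $n\le4$ on which the estimates do not converge in mean to $x^*$. In particular, this holds for every regular protocol which is universal on all fixed connected graphs.

*Proof.* If no vector $d$ satisfies (6), Lemma 3.2 gives failure with $n=1$, at every $\alpha$, whenever the $\lambda_s$ are not all equal. Otherwise Lemmas 3.3–3.5 apply, and a problem of the form (8) has unbounded mean estimates. □

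The set $\mathcal U$ may be replaced by an arbitrarily small ball inside it. The protocol is then universal on each of the three graphs and on their average.

The alternative in Assumption 3.1 cannot be removed. To see this, we feed the integral of the estimates into a standard dynamic average consensus filter [7]:
$$\dot x=-\nabla F(x)-L_\sigma x-y,\qquad \dot w=kx-L_\sigma w,\qquad \dot y=L_\sigma w. \tag{12}$$
This protocol is regular and has order three. It escapes Lemma 3.4 because $h(\lambda)\equiv1/k$. The common part of $w$ may grow linearly, but it does not affect $x$ or $y$.

**Proposition 3.7.** If every graph has algebraic connectivity at least $\ell>0$, and $0<k\le\ell^2$, then (12) is universal for every $\alpha$.

*Proof.* Let $x_\circ,w_\circ$ be the components of $x,w$ orthogonal to consensus, and put $p=y+\nabla F(X^*)+w_\circ$. Then $\sum_ip_i=0$ and $\dot p=kx_\circ$. For
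$$V=\tfrac12|x-X^*|^2+\tfrac1{2k}\big(|p|^2+|w_\circ|^2\big)$$
we obtain
$$\dot V\le-\langle x-X^*,\nabla F(x)-\nabla F(X^*)\rangle-\ell|x_\circ|^2+2|x_\circ||w_\circ|-\tfrac\ell k|w_\circ|^2 .$$
The last three terms have a nonpositive sum. So $x$ and $\dot x$ are bounded uniformly in the switching signal, and $x-X^*$ is square integrable. Barbalat's lemma and bounded convergence finish the proof. □

**Corollary 3.8.** Fix $\ell>0$, and consider the networks all of whose graphs have algebraic connectivity at least $\ell$. The least order of a protocol (2) which is universal on each such network for all sufficiently small $\alpha$ is three. The bound on $\alpha$ may depend on the network.

*Proof.* The ladders with algebraic connectivity greater than $\ell$ form a nonempty open set. Theorem 3.6 with condition (a) excludes orders at most two. Proposition 3.7 supplies order three. □

**Remark 3.9.** Theorem 3.6 rules out a switching speed that works for all costs at once. It does not conflict with averaging on a finite interval for one given problem, or with results whose gains depend on the costs [6, 10, 14]. It does not cover the vanishing gain of [11], nonlinear protocols, or protocols with a separate memory for each link. Nonreversibility is essential to our proof, and we do not settle the reversible case.

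## 4. EXAMPLE: ALMOST SURE DIVERGENCE

Growth of the mean could in principle be due to rare switching paths. We now show that, for the flows (3), almost every path diverges.

Consider a star with center $0$ and leaves $1,2,3$. In mode $s\in\{1,2,3\}$, the link $\{0,j\}$ has weight
$$a_j=1+\eta\,1_{\{j=s\}}.$$
The mode moves along the cycle $1\to2\to3\to1$ at rate $1/\alpha$. By Lemma 2.1, the flow (3) solves every problem (1) on each of these graphs and on their average.

**Theorem 4.1.** For every choice of gains in (3) there is $\eta_0>0$ with the following property. For $0<\eta\le\eta_0$ and every $\alpha>0$, there are positive definite $4\times4$ matrices $H_0,\dots,H_3$ such that, with $f_i(x)=\frac12x^TH_ix-l_i^Tx$ and for Lebesgue almost every $(l,x(0))$, almost surely
$$\lim_{t\to\infty}\frac1t\log|(x(t),v(t))|>0\qquad\text{and}\qquad\limsup_{t\to\infty}\frac1t\log|x(t)|>0 .$$

*Proof.* With $H=\operatorname{diag}(H_i)$, the closed loop is
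$$\dot x=-\beta L_\sigma x+y,\qquad \dot y+H\dot x=-k_1L_\sigma x-k_2L_\sigma y . \tag{13}$$
We construct $H$ so that (13) has a positive top Lyapunov exponent.

*Step 1: the costs.* Identify $\mathbb R^4$ with $\mathbb C^2$ and let $\omega=e^{2\pi\mathrm i/3}$. At leaf $j$, let $x_j^\parallel,x_j^\perp$ be the coordinates in the orthonormal basis
$$(\cos\theta,\ \omega^j\sin\theta),\qquad(-\sin\theta,\ \omega^j\cos\theta),$$
and take $H_j=\operatorname{diag}(\delta,\delta^{-1})$ in this basis. At the center, use the standard basis and $H_0=\delta I$. Then
$$
\begin{aligned}
(Lx)_j^\parallel&=a_j\big(x_j^\parallel-x_0^\parallel\cos\theta-\omega^{-j}x_0^\perp\sin\theta\big),\\
(Lx)_j^\perp&=a_j\big(x_j^\perp+x_0^\parallel\sin\theta-\omega^{-j}x_0^\perp\cos\theta\big),\\
(Lx)_0^\parallel&=\textstyle\sum_ja_j\big(x_0^\parallel-x_j^\parallel\cos\theta+x_j^\perp\sin\theta\big),\\
(Lx)_0^\perp&=\textstyle\sum_ja_j\big(x_0^\perp-\omega^jx_j^\parallel\sin\theta-\omega^jx_j^\perp\cos\theta\big).
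\end{aligned}
$$
These formulas extend (13) holomorphically to complex $\theta$. We set $\delta=\varepsilon^3$ and $\theta=\varepsilon\zeta$, with $\zeta$ in a compact subset of $\mathbb C\setminus\{0\}$.

*Step 2: slow and fast variables.* Introduce new coordinates by
$$x^\parallel=p\mathbf 1+\theta x',\qquad y^\parallel=\theta(r\mathbf 1+y'),\qquad x_0^\perp=\theta q,$$
$$y_i^\perp=\theta w_i\quad(i=0,\dots,3),\qquad x_j^\perp=\delta(\theta^{-1}\tilde v_j-\theta w_j)\quad(j=1,2,3),$$
where $x',y'\in\mathbb C^4$ have zero sum. Put
$$I_j=\beta a_j(p-\omega^{-j}q),\qquad J_j=a_j\big[k_1(p-\omega^{-j}q)+k_2(w_j-\omega^{-j}w_0)\big].$$
Below, $O(\varepsilon^k)$ denotes a linear function of the new state with coefficients of that size. Substitution in (13) gives the slow equations
$$\dot p=\theta r+O(\varepsilon^2),\qquad \dot r=-\frac\theta4\sum_jJ_j+O(\varepsilon^2),\qquad \dot{\tilde v}=O(\varepsilon^2). \tag{14}$$
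Up to remainders $O(\varepsilon)$ on the right sides, the fast variable $\Xi=(q,w,x',y')$ satisfies
$$
\begin{gathered}
\dot q=w_0+\sum_j\omega^jI_j,\qquad \dot w_0=\sum_j\omega^jJ_j,\qquad \delta\dot w_j=I_j-w_j,\\
\dot x'=-\beta L_\sigma x'+y',\qquad \dot y'=-k_1L_\sigma x'-k_2L_\sigma y'.
\end{gathered}\tag{15}
$$

Set $p=0$ in (15) and add an arbitrary input $U(t)$ to the right sides. For small $\eta$ and $\delta$, and for every switching signal,
$$|\Xi(t)|\le Ce^{-c_0t}|\Xi(0)|+C\sup_{0\le t'\le t}e^{-c_0(t-t')}|U(t')|, \tag{16}$$
where $C,c_0>0$ depend only on the gains. To check this, put $w_j'=w_j+\beta\omega^{-j}q$. Apart from terms of size $O(\eta+\delta)|\Xi|+O(|U|)$, the system is a cascade in which $\delta\dot w_j'=-w_j'$ drives a constant system with the blocks
$$\begin{pmatrix}-3\beta&1\\-3(k_1+\beta k_2)&-3k_2\end{pmatrix},\qquad\begin{pmatrix}-\beta\ell&1\\-k_1\ell&-k_2\ell\end{pmatrix},\quad\ell\in\{1,4\}.$$
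Each block has negative trace and positive determinant. The cascade therefore satisfies (16), and the small feedback terms are absorbed in the weighted supremum norm.

Extend the stationary chain to all real times. By (16), the system (15) with $p\equiv1$ has a unique bounded solution $\Xi^*(t)$ on $\mathbb R$, and this solution is stationary. Let $\phi(t)=\frac14\sum_jJ_j$ along it. For $\eta=0$, the solution has $q=w_0=0$ and $w_j=\beta$. Another use of (16) gives
$$|\phi(t)-\phi_0|\le C\eta,\qquad \phi_0=\tfrac34(k_1+\beta k_2)>0. \tag{17}$$

The difference $\Xi-p\,\Xi^*$ satisfies (15) with $p=0$ and an input $O(\varepsilon)$. Its norm is thus at most a constant times
$$e^{-c_0t}\,|\Xi(0)-p(0)\Xi^*(0)|+\varepsilon\sup_{[0,t]}|(p,r,\tilde v)|.$$
Insert this bound in (14) and apply Gronwall's inequality. In the coordinates $(p,r,\tilde v,\sqrt\varepsilon\,\Xi)$, the transition matrix over $[0,1/\varepsilon]$ is
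$$\Psi_1^\varepsilon(\zeta)=\operatorname{diag}(\Theta,I,0)+O(\sqrt\varepsilon), \tag{18}$$
uniformly in the signal and in $\zeta$. Here $\Theta$ is the transition matrix of
$$\dot p=\theta r,\qquad\dot r=-\theta\phi(t)p. \tag{19}$$

*Step 3: the average of $\phi$ is not real.* Fix $\alpha$ and work with $\Xi^*$. For any function $\chi$ of the mode, stationarity and Dynkin's formula give
$$\mathbb E[\chi(\sigma)(w_j-I_j)]=\delta\alpha^{-1}\,\mathbb E[(Q\chi)(\sigma)w_j]=O(\delta),$$
where $Q$ is now the generator of the cycle. So $w_j$ may be replaced by $I_j$ in the expectations below. Put
$$a=3+\eta,\qquad\kappa'=k_1\eta+\beta k_2(2\eta+\eta^2),\qquad\kappa=3(k_1+\beta k_2)+\kappa',\qquad z=\frac{1-\omega^{-1}}\alpha .$$
The moments $m_q=\mathbb E[\omega^{-\sigma}q]$ and $m_w=\mathbb E[\omega^{-\sigma}w_0]$ satisfy, up to $O(\delta)$,
$$(z+\beta a)m_q-m_w=\beta\eta,\qquad\kappa m_q+(z+k_2a)m_w=\kappa',$$
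$$4\,\mathbb E\phi=\kappa-\kappa'm_q-k_2\eta m_w .$$
Hence $\mathbb E\phi\to\phi_\alpha$ as $\delta\to0$, where
$$4\phi_\alpha=\kappa-\frac{n_1z+n_0}{z^2+d_1z+d_0}$$
and
$$n_1=(\beta+k_2)\eta\kappa',\qquad n_0=\kappa'^2+\beta k_2\eta(2a\kappa'-\eta\kappa),$$
$$d_1=(\beta+k_2)a,\qquad d_0=\beta k_2a^2+\kappa .$$
The numbers $n_1,d_1,d_0$ are positive. Since $a\kappa'-\eta\kappa=3\beta k_2(\eta+\eta^2)\ge0$, we also have $n_0>0$ and
$$n_0d_1-n_1d_0=(\beta+k_2)(a\kappa'-\eta\kappa)(\kappa'+\beta k_2a\eta)\ge0 .$$
Both $\operatorname{Re}z$ and $\operatorname{Im}z$ are positive. Therefore, for every $\alpha>0$,
$$4\operatorname{Im}\phi_\alpha=\operatorname{Im}z\;\frac{n_1|z|^2+2n_0\operatorname{Re}z+n_0d_1-n_1d_0}{|z^2+d_1z+d_0|^2}>0 .$$
Choose $\mu$ with $\mu^2=-\phi_\alpha$ and $\operatorname{Re}\mu>0$. This number is not real.

*Step 4: the Lyapunov exponent.* By (16), $\phi(t)$ differs by $O(e^{-c_0T})$ from a function of the switching path on $[t-T,t]$. The chain mixes exponentially, so the covariance of $\phi$ decays exponentially, uniformly in $\delta$. Since $\phi$ is bounded, it follows that
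$$\sup_{0\le\tau\le1}\Big|\varepsilon\int_0^{\tau/\varepsilon}(\phi(t)-\phi_\alpha)\,dt\Big|\longrightarrow0\quad\text{in probability}.$$
Integration by parts and Gronwall's inequality allow us to replace $\phi(t)$ by $\phi_\alpha$ in (19). Use the coordinates $p\pm r/\mu$ in place of $p,r$. By (18),
$$\Psi_1^\varepsilon(\zeta)\longrightarrow\Psi(\zeta)=\operatorname{diag}(e^{\mu\zeta},e^{-\mu\zeta},I,0)\quad\text{in probability}.$$
The matrices $\Psi_1^\varepsilon$ are holomorphic and uniformly bounded on a triangle $\Delta$ as in Lemma 2.3. Condition (i) of that lemma thus holds for the transition matrices over consecutive intervals of length $1/\varepsilon$.

By (17), $|\phi(t)-\phi_\alpha|\le2C\eta$ on every path. For small $\eta$, the number $|\mu|$ is also bounded above and away from zero, independently of $\alpha$. At $\zeta_0=2/\mu$, equations (18) and (19) therefore give
$$\|\Psi_1^\varepsilon(\zeta_0)-\Psi(\zeta_0)\|\le C'\eta+O(\sqrt\varepsilon),$$
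where $C'$ depends only on the gains. We take $\eta_0\le1/(2C')$, and condition (ii) holds for small $\varepsilon$. Lemma 2.3 provides $\varepsilon>0$ and a real $\zeta\in[1,2]$ with a positive exponent. For these parameters, the $H_i$ are positive definite Hessians.

*Step 5: conclusion.* The sequence of transition matrices is ergodic. By the multiplicative ergodic theorem [16], almost surely every initial vector outside a proper subspace, which depends on the path, grows at the top rate. By Fubini's theorem, almost every fixed $(x(0),y(0))$ grows at that rate almost surely. Since $y=v-Hx+l$ and $v(0)=0$, the first assertion follows.

Finally, $\dot v=-k_2L_\sigma v+O(1+|x|)$, and $L_\sigma$ is positive semidefinite. Subexponential growth of $x$ would imply subexponential growth of $v$, contrary to the first assertion. □

## REFERENCES

[1] J. Bourgain and M. Goldstein: On nonperturbative localization with quasi-periodic potential. Ann. of Math. *152* (2000), 835–879.

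[2] O. L. V. Costa, M. D. Fragoso, and M. G. Todorov: Continuous-Time Markov Jump Linear Systems. Springer, Berlin 2013.

[3] N. A. Estep, D. L. Sounas, J. Soric, and A. Alù: Magnetic-free non-reciprocity and isolation based on parametrically modulated coupled-resonator loops. Nature Physics *10* (2014), 923–927.

[4] B. Gharesifard and J. Cortés: Distributed continuous-time convex optimization on weight-balanced digraphs. IEEE Trans. Automat. Control *59* (2014), 781–786.

[5] M. R. Herman: Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. Comment. Math. Helv. *58* (1983), 453–502.

[6] S. S. Kia, J. Cortés, and S. Martínez: Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication. Automatica *55* (2015), 254–264. Results are numbered as in arXiv:1401.4432.

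[7] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, and S. Martínez: Tutorial on dynamic average consensus: the problem, its applications, and the algorithms. IEEE Control Systems Magazine *39* (2019), 3, 40–72.

[8] Y. Kifer: Perturbations of random matrix products. Z. Wahrsch. Verw. Gebiete *61* (1982), 83–95.

[9] O. N. Kirillov: Nonconservative Stability Problems of Modern Physics. De Gruyter, Berlin 2013.

[10] A. Nedić, A. Olshevsky, and W. Shi: Achieving geometric convergence for distributed optimization over time-varying graphs. SIAM J. Optim. *27* (2017), 2597–2633.

[11] W. Ni and X. Wang: Averaging approach to distributed convex optimization for continuous-time multi-agent systems. Kybernetika *52* (2016), 898–913.

[12] W. Ni and X. Wang: A multi-scale method for distributed convex optimization with constraints. arXiv:2103.00419, 2021.

[13] A. Sundararajan, B. Van Scoy, and L. Lessard: A canonical form for first-order distributed optimization algorithms. In: American Control Conference 2019, pp. 4075–4080.

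[14] A. Sundararajan, B. Van Scoy, and L. Lessard: Analysis and design of first-order distributed optimization algorithms over time-varying graphs. IEEE Trans. Control Network Systems *7* (2020), 1597–1608.

[15] B. Van Scoy and L. Lessard: A universal decomposition for distributed optimization algorithms. arXiv:2206.07096, 2022.

[16] M. Viana: Lectures on Lyapunov Exponents. Cambridge University Press, 2014.

[17] J. Wang and N. Elia: A control perspective for centralized and distributed convex optimization. In: 50th IEEE Conference on Decision and Control and European Control Conference, Orlando 2011, pp. 3800–3805.

[18] P. Yi and L. Li: Distributed optimization over Markovian switching random network. arXiv:2002.09862, 2020.
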